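# Learning the MMSE Estimator from One Fixed Wide Observation Matrix: Thresholds for Zero-Mean Conditionally Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational autoencoder (VAE) trained on noisy observations alone can parameterize an approximation of the minimum mean squared error (MMSE) estimator. We ask when the MMSE estimator itself can be learned if all training data pass through the same wide $M\times N$ matrix. The signal is complex, zero-mean, and conditionally Gaussian. Its conditional covariance is bounded, circulant or Toeplitz, and a Lipschitz function of $k$ latent variables. The Gaussian noise has known covariance. Among matrices that satisfy a mild nondegeneracy condition, we prove that $\Theta(\min\{N,\sqrt N+k\})$ rows are necessary and sufficient. In the circulant case, almost every matrix with at least $k+\sqrt{2N}$ conjugate-symmetric rows determines the prior. We also locate a second threshold exactly. For circulant covariances, $M>N/2$, and almost every matrix, Tweedie's formula extends to the null space. Then $T$ observations give an excess error of at most $T^{-1/2+o(1)}$ for every latent dimension. For $M\le N/2$ and every nondegenerate matrix, the worst-case error decays no faster than a power of $1/\log T$, even for $k=1$. For Toeplitz covariances, this lower bound holds whenever $M<N$. All rates refer to a fixed system and growing $T$.

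## I. Introduction

The conditional mean estimator (CME) minimizes the mean squared error (MSE), but it depends on a prior that is rarely known. Baur, Fesl, and Utschick [1] learn this prior with a VAE whose decoder is conditionally Gaussian (CG) with a circulant covariance matrix. Their variant *VAE-real* is trained without ground-truth data. Its analysis in [1] concerns denoising and presupposes that the learned prior is correct. Wide observation matrices are named as future work.

A wide matrix creates a difficulty that more data cannot remove by itself. The CME has a component in the null space, which the training loss never observes. In [2], VAE-real is therefore trained with a matrix that is redrawn in every iteration. Varying operators are also the basis of [3], [4]. In many systems, however, the pilots or the analog combiner are fixed. CG models have been fitted to compressed data with good empirical results [2], [5], including with a fixed matrix. To our knowledge, it was not known whether such data determine the CME when the latent variable is continuous.

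Two lines of work come closest. Tachella, Chen, and Davies [6] show that one generic operator identifies a low-dimensional signal *set* that is invariant under a cyclic group; see [7] for a recent survey. A CG prior with nonsingular covariances has support $\mathbb C^N$, so this result does not apply. Romero, López-Valcarce, and Leus [8] show that about $\sqrt N$ rows, up to a constant factor, identify *one* circulant or Toeplitz covariance. Together with [9], this settles finite mixtures. The argument does not extend to a continuous latent variable. As we show, the observations can determine every single covariance and still fail to determine a distribution of covariances, or its CME.

For zero-mean CG priors with bounded covariances and known Gaussian noise, we make the following *contributions*:

- We prove that $O(\sqrt N+k)$ generic conjugate-symmetric rows identify every distribution on a $k$-dimensional set of circulant or Toeplitz covariances. One matrix works for all such priors, and uniqueness holds against competitors of any latent dimension. Consequently, the encoder-averaged estimator of a zero-mean VAE-real converges to the CME whenever its population training gap tends to zero.
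- For every observation matrix and every linear covariance model containing the identity, we give a necessary and sufficient condition under which the observations determine the CME of all priors. Under this condition, we derive a Tweedie formula that includes the null space, and a polynomial learning rate.
- When the condition fails, we prove that learning is impossible with $2M$ latent dimensions, and at best logarithmically fast in the worst case with one. This shows that the order $\sqrt N+k$ is optimal for nondegenerate matrices and $k\le N$.

Several tools are borrowed. The real-valued form of conjugate-symmetric arrays is familiar from unitary ESPRIT [10]. Our dimension counts are in the spirit of embedology [11] and of generic rank bounds in factor analysis [12]. Producing invisible perturbations from a polynomial that vanishes on the observed frequencies is the device behind the sharp Cramér–Wold theorem [13]. Moment matching for lower bounds is also standard [14]. The main new step is to show that a *fixed* measurement of the signal reveals a *continuum* of linear measurements of its latent covariance, and that these identify a low-dimensional distribution.

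Section II sets up the problem, and Section III states and interprets the results. Section IV applies them to channel estimation, and Section V concludes. The proofs are in the Appendix.

*Notation:* The imaginary unit is $\mathrm j$, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. The $i$-th largest singular value is $\sigma_i$. "Almost every" (a.e.) refers to Lebesgue measure. We identify $\mathbb C^M$ with $\mathbb R^{2M}$ where convenient. The letter $c$ denotes positive constants that may change from line to line. Constants and exponents may depend on $A,\Sigma,\mathcal C,\beta,k,L$ defined below, but not on the priors, the VAE, or the sample size $T\ge3$.

## II. Preliminaries

### A. Signal Model and Problem Formulation

We observe
$$y=Ah+n,\qquad 0\ne A\in\mathbb C^{M\times N},\quad M\le N,\tag{1}$$
with independent noise $n\sim\mathcal N_{\mathbb C}(0,\Sigma)$. Both $A$ and $\Sigma\succ0$ are known. A *covariance model* is a real vector space $\mathcal C$ of Hermitian matrices that contains $\mathrm I$. Its dimension is $d$. The two main cases are:

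- *Circulant:* $\mathcal C=\{Q^{\mathrm H}\operatorname{diag}(x)Q:x\in\mathbb R^N\}$ and $d=N$. Here $Q$ is the unitary discrete Fourier transform (DFT) matrix or, in the block-circulant case, a Kronecker product of such matrices.
- *Toeplitz:* $\mathcal C$ consists of all Hermitian Toeplitz matrices, and $d=2N-1$.

Fix $\beta>0$ and let $\mathcal K=\{C\in\mathcal C:0\preceq C\preceq\beta\mathrm I\}$. A *prior* is a probability measure $\pi$ on $\mathcal K$. For every sample, a new $C\sim\pi$ is drawn, and $h\mid C\sim\mathcal N_{\mathbb C}(0,C)$. A restriction on the mean is indispensable for $M<N$, since adding a null vector of $A$ to $h$ shifts the CME without changing $y$. For wireless channels, zero conditional means are motivated in [15].

Let $\mathcal P_{\rm all}$ be the set of all priors. A prior has *latent dimension at most $k$* if it is concentrated on a $\sigma$-compact set $S$ with $\mathcal H^{k+1}(S)=0$. This holds for all members of $\mathcal P_{k,L}$, the set of laws of $C(z)$ with $z\sim\mathcal N(0,\mathrm I_k)$ and an $L$-Lipschitz decoder $C:\mathbb R^k\to\mathcal K$. Throughout, $k\ge1$ and $L>0$.

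Write $G_X=AXA^{\mathrm H}$ for $X\in\mathcal C$, and put $R_C=G_C+\Sigma$ and $W_C=CA^{\mathrm H}R_C^{-1}$. The CME is $\hat h_\pi=g_\pi/p_\pi$, where
$$p_\pi(y)=\int\mathcal N_{\mathbb C}(y;0,R_C)\,\mathrm d\pi,\qquad g_\pi(y)=\int W_Cy\;\mathcal N_{\mathbb C}(y;0,R_C)\,\mathrm d\pi.\tag{2}$$
The MSE of an estimator $\hat h$ exceeds the MMSE by
$$\mathcal E_\pi(\hat h)=\int\|\hat h-\hat h_\pi\|^2p_\pi\,\mathrm dy.\tag{3}$$
A learning rule maps $T$ independent observations (1), all with the same $A$, to an estimator $\hat h_T$. The minimax excess MSE of a family $\mathcal P$ is
$$\mathcal R_T(\mathcal P)=\inf_{\text{rules}}\ \sup_{\pi\in\mathcal P}\ \mathrm E\big[\mathcal E_\pi(\hat h_T)\big].\tag{4}$$

We use the Fourier kernel $e^{2\mathrm j\operatorname{Re}(v^{\mathrm H}y)}$. The transforms of $p_\pi$ and $g_\pi$ are
$$\varphi_\pi(v)=\int e^{-v^{\mathrm H}R_Cv}\mathrm d\pi,\qquad \tilde g_\pi(v)=\mathrm j\,\Gamma_\pi(v)A^{\mathrm H}v,\tag{5}$$
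with $\Gamma_\pi(v)=\int Ce^{-v^{\mathrm H}R_Cv}\mathrm d\pi\in\mathcal C$. The quantities in (2) and (5) are linear in $\pi$, and we also use them for signed measures.

### B. VAE Training Without Ground Truth

Consider a VAE with any latent prior $p(z)$, any encoder $q_\phi(z|y)$, and a zero-mean decoder with $C_\theta(z)\in\mathcal K$. A discrete $z$ gives a Gaussian mixture model. Let $\pi_\theta$ be the law of $C_\theta(z)$. VAE-real maximizes the evidence lower bound
$$\mathcal L(y)=\mathrm E_{q_\phi}\big[\log\mathcal N_{\mathbb C}(y;0,R_{C_\theta(z)})\big]-\mathrm{D_{KL}}(q_\phi(z|y)\,\|\,p(z)).$$
Its *population training gap* under the true prior $\pi$ is
$$\Delta=\mathrm E[\log p_\pi(y)-\mathcal L(y)]=\mathrm{D_{KL}}(p_\pi\|p_{\pi_\theta})+\mathrm E\big[\mathrm{D_{KL}}(q_\phi(z|y)\|p_\theta(z|y))\big].\tag{6}$$
We study the encoder-averaged estimator $\hat h_{\rm VAE}(y)=\mathrm E_{q_\phi}[W_{C_\theta(z)}]\,y$, which is the many-sample version of the estimator in [1]. Both this estimator and (4) are controlled by the modulus
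$$\omega_{\mathcal P}(\varepsilon)=\sup\big\{\mathcal E_\pi(\hat h_{\pi'}):\pi\in\mathcal P,\ \pi'\in\mathcal P_{\rm all},\ \|\varphi_\pi-\varphi_{\pi'}\|_\infty\le\varepsilon\big\}.\tag{7}$$

**Lemma 1.** *For every family $\mathcal P$, every $\pi\in\mathcal P$, and every VAE as above,*
$$\mathcal R_T(\mathcal P)\le\omega_{\mathcal P}\big(c\sqrt{\log T/T}\big)+c/T,\tag{8}$$
$$\mathcal E_\pi(\hat h_{\rm VAE})\le2\,\omega_{\mathcal P}\big(\sqrt{2\Delta}\big)+c\sqrt\Delta.\tag{9}$$

*Proof:* See Appendix A.

### C. Observation Matrices

We call $A$ *nondegenerate* if $X\mapsto XA^{\mathrm H}v$ is injective on $\mathcal C$ for some $v\in\mathbb C^M$, and hence for a.e. $v$. In the circulant case, this means that $AQ^{\mathrm H}$ has no zero column. The condition excludes designs that discard DFT bins, on which the CME is zero and there is nothing to learn.

We call $A$ *conjugate-symmetric* if $A=BU$ with $B\in\mathbb R^{M\times N}$, where the invertible matrix $U$ is as follows.

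- In the circulant case, $U=Q$. The rows of $A$ then satisfy $a_{-i}=\bar a_i$ with cyclic indices.
- In the Toeplitz case, $U$ is constructed in Appendix B. The rows of $A$ are then exactly those with $a_{N-1-i}=\bar a_i$.

In both cases, $H_X=UXU^{\mathrm H}$ is real for all $X\in\mathcal C$. Hence $G_X=BH_XB^{\mathrm T}$ is real and symmetric. "Almost every conjugate-symmetric $A$" means a.e. $B$.

## III. Learning with a Fixed Observation Matrix

### A. Identifiability from Few Rows

**Theorem 1.** *Suppose that*
$$M\ge k+\sqrt{2N}\ \ \text{(circulant)}\qquad\text{or}\qquad M\ge k+\max\{2\sqrt N,\,2k+8\}\ \ \text{(Toeplitz)}.\tag{10}$$
*Then almost every conjugate-symmetric $A$ is nondegenerate and has the following properties.*

*(a) If $\pi$ has latent dimension at most $k$, $\pi'\in\mathcal P_{\rm all}$, and $p_\pi=p_{\pi'}$, then $\pi=\pi'$.*

*(b) $\omega_{\mathcal P_{k,L}}(\varepsilon)\to0$ as $\varepsilon\to0$. Hence $\mathcal R_T(\mathcal P_{k,L})\to0$ as $T\to\infty$, and $\mathcal E_\pi(\hat h_{\rm VAE})\to0$ as $\Delta\to0$, uniformly over $\pi\in\mathcal P_{k,L}$.*

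*(c) In the circulant case, $\mathcal R_T(\mathcal P_{k,L})\le c(\log T)^{-\alpha}$ for some $\alpha>0$.*

*Proof:* See Appendices B, C, and D.

The dimension $k$ belongs to the true prior. The trained VAE may have a larger latent space, and the learner needs to know neither $k$ nor $L$.

The mechanism is as follows. Since $G_C$ is real, the real and imaginary parts of $Ah$ are two conditionally independent snapshots with the same covariance. Accordingly, for $a,b\in\mathbb R^M$,
$$F_\pi(a,b):=e^{(a+\mathrm jb)^{\mathrm H}\Sigma(a+\mathrm jb)}\varphi_\pi(a+\mathrm jb)=\int e^{-a^{\mathrm T}G_Ca-b^{\mathrm T}G_Cb}\,\mathrm d\pi.\tag{11}$$
The right-hand side is entire in $(a,b)\in\mathbb C^{2M}$, so $p_\pi$ determines it for complex arguments too. With $\zeta^2=-\mathrm j$ and $u,v\in\mathbb R^M$, polarization gives
$$F_\pi\Big(\tfrac{\zeta}{2}(u+v),\ \tfrac{\mathrm j\zeta}{2}(u-v)\Big)=\int e^{\mathrm ju^{\mathrm T}G_Cv}\,\mathrm d\pi.\tag{12}$$
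Thus the observations determine the law of the vector $G_Cv$ for *every* $v\in\mathbb R^M$. The maps $C\mapsto G_Cv$ provide the diversity of operators that [2] obtains by changing $A$. These maps are highly structured, and the work in the proof is to handle covariance differences of low rank.

### B. A Tweedie Formula for the Null Space

In this and the next subsection, $\mathcal C$ and $A$ are arbitrary. Consider the condition
$$\text{for a.e. }v\in\mathbb C^M\text{ and all }X\in\mathcal C:\qquad AXA^{\mathrm H}v=0\ \Longrightarrow\ XA^{\mathrm H}v=0.\tag{13}$$

**Theorem 2.** *Let (13) hold. There are real-linear maps $\Lambda_v:\mathbb C^M\to\mathbb C^N$, rational in $(\operatorname{Re}v,\operatorname{Im}v)$ and depending only on $A$ and $\mathcal C$, such that for every prior and a.e. $v$,*
$$\tilde g_\pi(v)=-\mathrm j\,\Lambda_v\big(\partial_{\bar v}\varphi_\pi(v)+\varphi_\pi(v)\,\Sigma v\big).\tag{14}$$
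*Moreover, $\omega_{\mathcal P_{\rm all}}(\varepsilon)\le c\,\varepsilon\log^c(1/\varepsilon)$ for $\varepsilon\le1/3$, and*
$$\mathcal R_T(\mathcal P_{\rm all})\le c\,T^{-1/2}(\log T)^c.$$

*Proof:* See Appendix E, where $\Lambda_v$ is given explicitly.

Equation (14) expresses the whole CME through the density of $y$. For $A=\mathrm I$, one can take $\Lambda_v=\mathrm I$ and obtains the Fourier transform of Tweedie's formula [16]. A general theory of such representations is developed in [17].

In the circulant case, (14) does not require conditional Gaussianity. Suppose only that $\mathrm E\|h\|<\infty$ and that the phases of $Qh$ are independent and uniform given its magnitudes $r_i$. Put $u=QA^{\mathrm H}v$. Averaging over the phases gives $\tilde g=\mathrm j\Gamma A^{\mathrm H}v$ with $\Gamma=e^{-v^{\mathrm H}\Sigma v}Q^{\mathrm H}\operatorname{diag}(x)Q$ and
$$x_i=\mathrm E\Big[\frac{r_iJ_1(2r_i|u_i|)}{|u_i|}\prod_{l\ne i}J_0(2r_l|u_l|)\Big]\in\mathbb R,$$
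where $J_0,J_1$ are Bessel functions. Hence $\Gamma\in\mathcal C$. The derivation of (14) uses only this fact and the general identity $\partial_{\bar v}\varphi=\mathrm jA\tilde g-\varphi\Sigma v$.

### C. Converse

**Theorem 3.** *Suppose that (13) fails, and let $L>0$.*

*(a) There is $\alpha'>0$ such that $\mathcal R_T(\mathcal P_{1,L})\ge(\log T)^{-\alpha'}$ for all large $T$.*

*(b) Two priors in $\mathcal P_{2M,L}$ have the same observation density and different CMEs. Hence $\inf_T\mathcal R_T(\mathcal P_{k,L})>0$ for $k\ge2M$.*

*(c) If some $X\in\mathcal C$ has $G_X=0$ and $XA^{\mathrm H}\ne0$, then $\inf_T\mathcal R_T(\mathcal P_{k,L})>0$ for every $k$.*

*Proof:* See Appendix F.

Theorems 2 and 3 form a dichotomy. For any given $A$, either all priors can be learned at a polynomial rate, or Lipschitz decoders with a scalar latent variable already force a logarithmic worst-case rate.

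### D. The Two Thresholds

For nondegenerate $A$, condition (13) says that $X\mapsto G_Xv$ is injective for some $v$, and hence for a.e. $v$. Since $v^{\mathrm H}G_Xv$ is real, the image of this map lies in a real hyperplane of $\mathbb C^M$. Therefore, (13) requires $d\le2M-1$. In the Toeplitz case, this excludes every $M<N$.

In the circulant case, $N\le2M-1$ is also sufficient. Take $B=(t_l^{\,i})_{0\le i<M,\,1\le l\le N}$ with distinct real $t_l$, and let $v=e_1+\mathrm je_M$. For $H_X=\operatorname{diag}(x)$, the real and imaginary parts of $G_Xv$ contain the sums $\sum_lx_lt_l^{\,i}$ for $0\le i\le2M-2$. These determine $x$. Injectivity is the nonvanishing of a polynomial in the real parameters of $A$. It thus holds for a.e. complex $A$ and for a.e. conjugate-symmetric $A$, and it implies nondegeneracy.

Finally, the Hermitian $M\times M$ matrices have dimension $M^2$. So Theorem 3(c) applies to every nondegenerate $A$ with $M^2<d$. Combining these facts with Theorems 1–3 gives the following.

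**Corollary 1.** *Consider the circulant or the Toeplitz model. Let $M^\star$ be the least $M$ for which some nondegenerate $A$ has $\mathcal R_T(\mathcal P_{k,L})\to0$. Then*
$$M^\star\ge\max\Big\{\sqrt d,\ \frac{\min\{k,d\}+1}{2}\Big\},\qquad M^\star=\Theta\big(\min\{N,\sqrt N+k\}\big),\tag{15}$$
*with absolute constants. The least $M$ for which some nondegenerate $A$ gives a rate polynomial in $T$ is exactly $\lceil(N+1)/2\rceil$ in the circulant case and $N$ in the Toeplitz case.*

**Table I.** Minimax excess MSE for circulant covariances.

| Rows | Matrices | $\mathcal R_T(\mathcal P_{k,L})$ for large $T$ |
|---|---|---|
| $M<\sqrt N$ or $2M\le\min\{k,N\}$ | all nondegenerate | bounded away from $0$ |
| $M\le N/2$ | all nondegenerate | at least $(\log T)^{-\alpha'}$ |
| $M\ge k+\sqrt{2N}$ | a.e. conjugate-symmetric | at most $c(\log T)^{-\alpha}$ |
| $M>N/2$ | a.e. | at most $cT^{-1/2}(\log T)^c$ |

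For conjugate-symmetric matrices, identifying one circulant covariance already requires $M(M+1)/2\ge N$, and thus $M>\sqrt{2N}-1/2$. Within this class, a whole $k$-dimensional prior therefore costs at most $k+1$ rows more than a single Gaussian.

## IV. Example Application: Channel Estimation

### A. Hybrid Receivers

In a hybrid receiver, $N$ is the number of antennas and $M$ is the number of radio-frequency chains. Take $N=128$, circulant covariances, and $k=16$, which is a latent dimension used in [1]. Theorem 1 then applies from $M=32$ on. With $M\le11$, no nondegenerate combiner permits learning the CME. A polynomial worst-case rate requires $M=65$.

The simulations in [2] also use $N=128$ and $M=32$. They involve random phase-shift combiners and Toeplitz-distributed data, so they are not an instance of this example.

### B. MIMO Systems with Short Pilots

In the multiple-input multiple-output (MIMO) model of [1], $A=X_{\rm p}^{\mathrm T}\otimes\mathrm I$ with a pilot matrix $X_{\rm p}\in\mathbb C^{N_{\rm tx}\times N_{\rm p}}$. The covariances are block-circulant with $Q=F_{N_{\rm tx}}\otimes F_{N_{\rm rx}}$. Write $X_{\rm p}^{\mathrm T}=B_{\rm p}F_{N_{\rm tx}}$. After a DFT across the receive antennas and a permutation, $G_X$ is block diagonal with $N_{\rm rx}$ blocks $B_{\rm p}\operatorname{diag}(x^{(i)})B_{\rm p}^{\mathrm H}$.

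For real $B_{\rm p}$, the circulant proof of Theorem 1 uses only the conclusion of Lemma 3(a) below. This property passes from one block to the block-diagonal matrix. Condition (13) also holds block by block. Hence, for any number of receive antennas:

- Almost every conjugate-symmetric pilot matrix with $N_{\rm p}\ge k+\sqrt{2N_{\rm tx}}$ has properties (a)–(c) of Theorem 1.
- No nondegenerate pilot matrix with $N_{\rm p}<\sqrt{N_{\rm tx}}$ permits learning the CME.
- With nondegenerate pilots, a polynomial rate is attainable if and only if $N_{\rm p}>N_{\rm tx}/2$.

## V. Conclusion

For zero-mean CG priors with bounded circulant or Toeplitz covariances and Lipschitz decoders, the MMSE estimator can be learned without ground truth and without changing the observation matrix. A nondegenerate matrix needs on the order of $\min\{N,\sqrt N+k\}$ rows. A second, exactly located threshold decides whether the worst-case rate can be polynomial.

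The results are information-theoretic. We do not show that a particular architecture or optimizer drives $\Delta$ to zero, and we do not analyze the single-pass estimator of [1]. The constants and exponents in the rates depend on the system. The leading constant in (15), a rate in the Toeplitz case of Theorem 1, and the validity of Theorem 1 for generic complex matrices remain open.

## Appendix

### A. Basic Estimates and Proof of Lemma 1

On $\mathcal K$, we have $\|W_C\|\le c$. The integrands in (2) and their derivatives in $C$ are bounded by $ce^{-\|y\|^2/c}$. For $\nu=\pi-\pi'$, we have $p_\pi(\hat h_\pi-\hat h_{\pi'})=g_\nu-\hat h_{\pi'}p_\nu$. Consequently,
$$\mathcal E_\pi(\hat h_{\pi'})\le c\int(1+\|y\|^2)\big(\|g_\nu\|+|p_\nu|\big)\mathrm dy\le c\,\mathcal W(\pi,\pi'),\tag{16}$$
where $\mathcal W$ is the 1-Wasserstein distance.

As a function on $\mathbb R^{2M}$, $\varphi_\nu$ has an entire extension with $|\varphi_\nu(\xi+\mathrm j\eta)|\le2e^{c\|\eta\|^2}$ for $\xi,\eta\in\mathbb R^{2M}$. Suppose that $|\varphi_\nu|\le\varepsilon$ on $\mathbb R^{2M}$, and let $0<\vartheta<1$. The three-lines theorem for $w\mapsto\varphi_\nu(\xi+w\eta)$ on the strip $0\le\operatorname{Im}w\le1/\vartheta$ gives
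$$|\varphi_\nu(\xi+\mathrm j\eta)|\le2\,\varepsilon^{1-\vartheta}e^{c\|\eta\|^2/\vartheta}.\tag{17}$$

*Proof of (8).* The functions $\varphi_\pi$ are uniformly Lipschitz and bounded by $e^{-\|v\|^2/c}$. Hence there is a grid of at most $T^c$ points on which the maximum of any $|\varphi_\pi-\varphi_{\pi'}|$ is within $1/T$ of its supremum. Fix a finite $1/T$-net of $\mathcal P_{\rm all}$ for this distance. Let $\hat\pi$ be the member whose transform is closest on the grid to the empirical characteristic function.

By Hoeffding's inequality and a union bound, $\|\varphi_{\hat\pi}-\varphi_\pi\|_\infty\le c\sqrt{\log T/T}$ with probability at least $1-1/T$. Since $\mathcal E_\pi(\hat h_{\hat\pi})\le c$ always holds, (8) follows.

*Proof of (9).* Pinsker's inequality and (6) give $\|\varphi_\pi-\varphi_{\pi_\theta}\|_\infty\le\sqrt{2\Delta}$. Let $\delta(y)\le1$ be the total variation distance between $q_\phi(z|y)$ and $p_\theta(z|y)$. Then $\mathrm E[\delta^2]\le\Delta/2$ and $\|\hat h_{\rm VAE}-\hat h_{\pi_\theta}\|\le c\|y\|\delta(y)$. The Cauchy–Schwarz inequality gives $\mathrm E\|\hat h_{\rm VAE}-\hat h_{\pi_\theta}\|^2\le c\sqrt\Delta$, and (9) follows. ∎

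### B. Low-Rank Matrices Under Generic Compression

We use the following standard facts about semialgebraic sets [18, Chs. 2, 9].

- Dimension is at most the dimension of the base plus the largest dimension of a fiber.
- If a set of pairs $(B,X)$ has dimension at most $MN+r$, its fiber over a.e. $B$ has dimension at most $r$.
- A semialgebraic map is $C^1$ on each piece of a finite partition of its domain into manifolds.
- If a semialgebraic map has finite fibers, finitely many semialgebraic inverse branches cover its domain.

**Lemma 2.** *Let $s\ge1$ be an integer, and let $E$ be a $\sigma$-compact set of real matrices of a fixed size with $\mathcal H^s(E)=0$. Then, for a.e. real $v$, no $G\in E$ of rank at least $s$ satisfies $Gv=0$.*

*Proof:* The exceptional set is $\sigma$-compact, hence measurable. It suffices to treat the matrices for which one fixed $s\times s$ submatrix $G_{I,J}$ is invertible. Then $Gv=0$ implies $v_J=-G_{I,J}^{-1}G_{I,J^c}v_{J^c}$. For fixed $v_{J^c}$, the right-hand side is locally Lipschitz in $G$, so it ranges over a null subset of $\mathbb R^s$. Fubini's theorem completes the proof. ∎

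*Real form of Toeplitz matrices.* Let $\mathcal F_m$ be the space of real homogeneous polynomials of degree $m$ in two variables. For a row $a\in\mathbb C^N$, define
$$f_a(x_1,x_2)=\sum_{i=0}^{N-1}a_i(x_1+\mathrm jx_2)^i(x_1-\mathrm jx_2)^{N-1-i}.$$
This is a linear bijection onto the complex forms of degree $N-1$. The form $f_a$ is real exactly when $a_{N-1-i}=\bar a_i$ for all $i$. Let the rows of $U$ correspond to the monomials.

For $s_\omega=(e^{\mathrm ji\omega})_{0\le i<N}$, we have $as_\omega=e^{\mathrm j(N-1)\omega/2}f_a(\cos\frac\omega2,\sin\frac\omega2)$. Hence $Us_\omega s_\omega^{\mathrm H}U^{\mathrm H}$ is real and Hankel. The matrices $s_\omega s_\omega^{\mathrm H}$ span $\mathcal C$ over $\mathbb R$, so every $H_X$ is real and Hankel. Identifying $\mathbb R^N$ with $\mathcal F_{N-1}$, we can write $f^{\mathrm T}H_Xf'=\lambda_X(ff')$ for a linear functional $\lambda_X$ on $\mathcal F_{2N-2}$.

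Sylvester's theorem [19, Sec. 1.3] states that a Hankel matrix of rank $1\le\rho<N$ has kernel $\gamma\mathcal F_{N-1-\rho}$ for a form $\gamma\in\mathcal F_\rho$, unique up to scale. We call $\gamma$ the *generator*. The functional $\lambda_X$ then vanishes on $\gamma\mathcal F_{2N-2-\rho}$, which has codimension $\rho$. Generators form a projective space of dimension $\rho$. So the matrices of rank $\rho$ in $\mathcal C$ form a set of dimension at most $\min\{2\rho,d\}$. This bound is trivial for $\rho=N$.

**Lemma 3.** *Under (10), the following holds for a.e. $B$.*

*(a) Circulant case: for a.e. $v\in\mathbb R^M$, no $X\ne0$ in $\mathcal C$ satisfies both $\operatorname{rank}G_X\le k$ and $G_Xv=0$.*

*(b) Toeplitz case: every $X\in\mathcal C$ with $\operatorname{rank}G_X\le k$ satisfies $\operatorname{rank}G_X=\operatorname{rank}H_X$.*

*Proof:* Fix a real symmetric $H$ of rank $\rho\ge1$ and an integer $0\le r\le\min\{k,\rho\}$. Put $m=M-r$ and $e=\rho-r$. We first show that $\{B:\operatorname{rank}BHB^{\mathrm T}=r\}$ has codimension at least
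$$\min_t\psi(t),\qquad\psi(t)=(m-t)(e-t)+\tfrac12t(t+1),\tag{18}$$
where $t$ ranges over the integers with $0\le t\le\min\{m,e/2\}$.

Write $H=VH_0V^{\mathrm T}$, with $V\in\mathbb R^{N\times\rho}$ of full column rank and $H_0$ invertible. The linear map $B\mapsto Z=BV$ is onto. Consider those $Z$ of rank $r+t$, where necessarily $0\le t\le m$. They form a manifold of codimension $(m-t)(e-t)$. Local coordinates are $r+t$ independent rows, collected in $Z_0$, and the coefficients that express the other rows through them.

We have $\operatorname{rank}ZH_0Z^{\mathrm T}=\operatorname{rank}Z_0H_0Z_0^{\mathrm T}$. The map $Z_0\mapsto Z_0H_0Z_0^{\mathrm T}$ is a submersion into the symmetric matrices, because $H_0Z_0^{\mathrm T}$ has full column rank. Symmetric matrices of corank $t$ have codimension $t(t+1)/2$. Finally, Sylvester's rank inequality gives $r\ge2(r+t)-\rho$, that is, $2t\le e$. This proves the codimension bound (18).

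(a) If $t<m$, then $\psi(t)\ge(e-t)+t=e$. If $t=m$, then $\psi(t)\ge m^2/2\ge N\ge e$. Diagonal matrices of rank $\rho$ form a set of dimension $\rho$. Hence the pairs $(B,X)$ with $X\ne0$ and $\operatorname{rank}G_X=r$ form a set of dimension at most $MN+r$.

For a.e. $B$, the fiber thus has dimension at most $r$. It is invariant under scaling, so it is empty for $r=0$. For $r\ge1$, its unit-norm elements form a set of dimension at most $r-1$. Lemma 2 with $s=r$ proves the claim.

(b) Let $e\ge1$. In the admissible range, $\psi(t)-\psi(t-1)=3t-m-e-1<0$. So the minimum is attained at $t=\min\{m,\lfloor e/2\rfloor\}$. If $t=m$, then $\psi(t)\ge m^2/2\ge d$.

Otherwise, put $a=e-t=\lceil e/2\rceil$, so that $t\le a\le t+1$ and $e\le2a$. Then
$$\psi(t)-2e\ \ge\ a\,(m-t/2-4).$$
The right-hand side is at least $m-5$ for $a=1$ and at least $m-8$ for $a\ge2$. Since $m\ge2k+8$, we obtain $\psi(t)\ge2e+2r=2\rho$.

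In both cases, the codimension is at least $\min\{2\rho,d\}$. For a.e. $B$, the set of $X$ with $\operatorname{rank}H_X=\rho$ and $\operatorname{rank}G_X=r$ therefore has dimension at most zero. It is invariant under scaling and does not contain $0$, so it is empty. ∎

### C. Proof of Theorem 1(a) and (b)

Nondegeneracy holds for a.e. $B$ once it holds for one $B$. In the circulant case, any $B$ without a zero column works. In the Toeplitz case, include the rows $(e_1+e_N)^{\mathrm T}$ and $\mathrm j(e_1-e_N)^{\mathrm T}$ in $A$. Then $A^{\mathrm H}v=e_1$ for some $v$, and $Xe_1$ determines $X$.

Fix $B$ as in Lemma 3. In the Toeplitz case, we also require that the forms given by the rows of $B$ have no common zero on the complex projective line. This holds for a.e. $B$, since $M\ge2$.

Suppose that $p_\pi=p_{\pi'}$ and $\pi\ne\pi'$, where $\pi(S)=1$ and $\mathcal H^{k+1}(S)=0$. Let $\pi_0$ and $\pi_1$ be the normalized positive and negative parts of $\pi-\pi'$. They are mutually singular, and $\pi_0(S)=1$. By (12), $G_Cv$ has the same law under $\pi_0$ and $\pi_1$ for every $v\in\mathbb R^M$.

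*Step 1: A random walk between the two priors.* Draw $C_0\sim\pi_0$. In step $i\ge1$, draw $v_i\sim\mathcal N(0,\mathrm I_M)$ independently of the past. Under the product measure $\mathcal N(0,\mathrm I_M)\otimes\pi_{i\bmod2}$, consider the conditional law of $C$ given $(v,G_Cv)$. Draw $C_i$ from this law, evaluated at $(v_i,G_{C_{i-1}}v_i)$.

The pair $(v,G_Cv)$ has the same law under both product measures. By induction, $(v_i,C_i)\sim\mathcal N(0,\mathrm I_M)\otimes\pi_{i\bmod2}$. So $v_i$ is independent of $C_{i-1}$ and, separately, of $C_i$. Almost surely, the increments satisfy
$$X_i:=C_i-C_{i-1}\ne0,\qquad G_{X_i}v_i=0,\tag{19}$$
where the first statement follows from mutual singularity.

*Step 2: The increments have low rank.* Of $C_{i-1}$ and $C_i$, the one with even index lies in $S$. Condition on the other one, say $C'$, which is independent of $v_i$. Apply Lemma 2 with $s=k+1$ to $\{G_{C-C'}:C\in S\}$. With (19), this gives $\operatorname{rank}G_{X_i}\le k$ almost surely. In the circulant case, this contradicts Lemma 3(a), which proves (a).

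*Step 3: Toeplitz increments have coprime generators.* By Lemma 3(b), $H_{X_i}$ and $G_{X_i}=BH_{X_i}B^{\mathrm T}$ have the same rank $r_i\in\{1,\dots,k\}$. Hence $\ker G_{X_i}=\ker(H_{X_i}B^{\mathrm T})$. By (19), the generator $\gamma_i$ of $H_{X_i}$ divides the form $B^{\mathrm T}v_i$.

The vector $v_i$ is independent of $\gamma_1,\dots,\gamma_{i-1}$, and the rows of $B$ have no common zero. So $B^{\mathrm T}v_i$ almost surely vanishes at none of the zeros of these earlier generators. Thus the $\gamma_i$ are pairwise coprime.

*Step 4: A sum determines its increments up to finite ambiguity.* For fixed $m$, let $\mathcal T_m$ be the semialgebraic set of tuples $(Y_1,\dots,Y_m)$ of nonzero elements of $\mathcal C$ with pairwise coprime generators and total rank $r\le3k$. By (10), $3k<N$.

For such a tuple, let $\gamma$ be the product of the generators. The kernels of the $H_{Y_i}$ intersect in $\gamma\mathcal F_{N-1-r}$, which has codimension $r$. Hence the ranges of the $H_{Y_i}$ form a direct sum. It follows that $H_Y$, with $Y=\sum_iY_i$, has exactly this kernel, and so has generator $\gamma$.

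Up to scale, $\gamma$ has finitely many factorizations. A factorization fixes the ranges, and $H_{Y_i}f$ is then the component of $H_Yf$ in the $i$-th range. So summation has finite fibers on $\mathcal T_m$. Its inverse branches are piecewise $C^1$ and therefore preserve $\mathcal H^{k+1}$-null sets. Consequently, the $\sigma$-compact set
$$E_m(C_0)=\Big\{\operatorname{blockdiag}(G_{Y_1},\dots,G_{Y_m}):(Y_i)\in\mathcal T_m,\ C_0+\sum_iY_i\in S\Big\}$$
is $\mathcal H^{k+1}$-null.

*Step 5: Contradiction.* The stacked vector $(v_1,\dots,v_m)$ is standard Gaussian and independent of $C_0$. By Lemma 2, almost surely and simultaneously for all $m$, no matrix of rank greater than $k$ in $E_m(C_0)$ annihilates it.

Now let $m$ be the first even index with $r_1+\dots+r_m>k$. This sum is at most $3k$, and $C_m\in S$. So $\operatorname{blockdiag}(G_{X_1},\dots,G_{X_m})$ belongs to $E_m(C_0)$ and has rank greater than $k$. By (19), it annihilates the stacked vector. This contradiction proves (a).

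For (b), note that $\mathcal P_{\rm all}$ is weakly compact. So is $\mathcal P_{k,L}$, by the Arzelà–Ascoli theorem. Take $\pi^{(i)}\in\mathcal P_{k,L}$ and $\pi'^{(i)}\in\mathcal P_{\rm all}$ with $\|\varphi_{\pi^{(i)}}-\varphi_{\pi'^{(i)}}\|_\infty\to0$. By (a), the two limits agree along every jointly convergent subsequence. Hence $\mathcal W(\pi^{(i)},\pi'^{(i)})\to0$. Now (16) and Lemma 1 prove (b). ∎

### D. Proof of Theorem 1(c)

Let $\pi\in\mathcal P_{k,L}$ have decoder $C(\cdot)$, and let $\nu=\pi-\pi'$ satisfy $\|\varphi_\nu\|_\infty\le\varepsilon$. Put $\ell=\log(1/\varepsilon)$, which we may assume to be large. By (8) and (16), it suffices to bound $\mathcal W(\pi,\pi')$ by $c$ times a negative power of $\ell$.

*Step 1: An approximate coupling.* From (11), (12), and (17) with $\vartheta=1/2$,
$$\Big|\int e^{\mathrm ju^{\mathrm T}G_Cv}\mathrm d\nu\Big|\le2\sqrt\varepsilon\,e^{c(\|u\|^2+\|v\|^2)}.$$
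Let $\|v\|\le1$, and add independent noise $w\sim\mathcal N(0,\ell^{-1/2}\mathrm I_M)$ to $G_Cv$. Fourier inversion, split at $\|u\|=\ell^{1/3}$, shows that the resulting densities under $\pi$ and $\pi'$ differ uniformly by at most $c/\ell$. Both have mass at most $c/\ell$ outside a fixed ball. Their total variation distance is thus at most $c/\ell$.

Put $\tau=\ell^{-1/5}$, so that $\Pr(\|w\|>\tau/2)\le c/\ell$. Let $v$ be uniform on the unit ball, and couple the two noisy vectors maximally given $v$. We obtain $z\sim\mathcal N(0,\mathrm I_k)$ and $C'\sim\pi'$, with $C'$ independent of $v$, such that $X=C(z)-C'$ satisfies
$$\Pr(\|G_Xv\|>\tau)\le c/\ell.$$

*Step 2: The difference has nearly low rank.* Put $\delta=\tau^{1/(2k+2)}$. With probability at least $1-c\tau$, the vector $z$ lies in the ball of radius $\tau^{-1/(4k)}$. This ball has a $\tau$-net with at most $c\tau^{-k-1/4}$ points.

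Suppose that $z$ lies in the ball, $\|G_Xv\|\le\tau$, and $\sigma_{k+1}(G_X)>\delta$. Then some net point $z'$ gives a matrix $G=G_{C(z')-C'}$ with $\sigma_{k+1}(G)\ge\delta/2$ and $\|Gv\|\le c\tau$. For fixed $z'$ and given $C'$, this has probability at most $c(\tau/\delta)^{k+1}=c\tau^{k+1/2}$. By a union bound, with probability at least $1-c\tau^{1/4}$,
$$\kappa(v)\|X\|\le2\delta,\qquad\kappa(v):=\min_{Y\in\mathcal C,\ \|Y\|=1}\big(\sigma_{k+1}(G_Y)+\|G_Yv\|\big).$$

*Step 3: $\kappa$ is rarely small.* The function $\kappa$ is continuous and semialgebraic. By Lemma 3(a), its zero set is null, so it lies in the zero set of a nonconstant polynomial $D$. The Łojasiewicz inequality [18, Cor. 2.6.7] turns this inclusion into a bound $|D|^a\le c\kappa$ on the closed unit ball, for some $a>0$. Polynomial sublevel sets satisfy $\Pr(|D(v)|\le t)\le ct^{1/\deg D}$ [20].

Hence $\Pr(\kappa(v)\le\sqrt\delta)\le c\delta^{b}$ for some $b>0$. Since $X$ is bounded,
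$$\mathcal W(\pi,\pi')\le\mathrm E\|X\|\le2\sqrt\delta+c\delta^{b}+c\tau^{1/4}.$$
Each term is a constant times a negative power of $\ell$. ∎

### E. Proof of Theorem 2

Let $s$ be the maximal real rank of $X\mapsto G_Xv$ over $v\in\mathbb C^M$. As noted in Section III-D, $s\le2M-1$. Choose a basis $X_1,\dots,X_d$ of $\mathcal C$ such that $G_{X_1}v,\dots,G_{X_s}v$ are linearly independent over $\mathbb R$ for some $v$, and hence for a.e. $v$.

Let $V(v)\in\mathbb R^{2M\times s}$ have these columns. Let $K(v)\in\mathbb R^{2N\times s}$ have the columns $X_iA^{\mathrm H}v$ for $i\le s$. Define
$$\Lambda_v=K(V^{\mathrm T}V)^{-1}V^{\mathrm T},\qquad D=\det(V^{\mathrm T}V).$$
Here $D$ is a nonzero homogeneous polynomial of degree $2s$, and $D\Lambda_v$ is polynomial.

For a.e. $v$ and every $X\in\mathcal C$, there is $x\in\mathbb R^s$ with $G_Xv=Vx$. Applying (13) to $X-\sum_ix_iX_i$ gives $XA^{\mathrm H}v=Kx=\Lambda_v(G_Xv)$. Take $X=\Gamma_\pi(v)$. By (5), $\partial_{\bar v}\varphi_\pi=-G_Xv-\varphi_\pi\Sigma v$. This proves (14).

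For stability, let $\nu=\pi-\pi'$ satisfy $\|\varphi_\nu\|_\infty\le\varepsilon\le1/3$. Put $\ell=\log(1/\varepsilon)$ and $r=\ell^{-1/2}$. By (17) with $\vartheta=1/\ell$, we have $|\varphi_\nu|\le c\varepsilon$ within distance $2r$ of $\mathbb R^{2M}$. By Cauchy's estimate, its first derivatives are at most $c\varepsilon/r$ within distance $r$.

Let $f$ be a real coordinate of $\Gamma_\nu(v)A^{\mathrm H}v$, extended to an entire function on $\mathbb C^{2M}$. By (14) and analytic continuation, $Df$ is a combination of $\varphi_\nu$ and its first derivatives with polynomial coefficients. So $|Df|\le c\varepsilon r^{-1}(1+\|\xi\|)^c$ on the complex ball of radius $r$ around any real $\xi$.

We divide by $D$ as in the proof of the Malgrange–Ehrenpreis theorem [21, Ch. 8]. Fix a real unit vector $e$ with $D(e)\ne0$, and write $D(\xi+we)=D(e)\prod_{i=1}^{2s}(w-w_i)$. On $|w|=r$, we have $|w-w_i|=|r-\bar w_iw/r|$. The maximum principle for $f(\xi+we)\prod_i(r-\bar w_iw/r)$ gives
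$$|f(\xi)|\le|D(e)|^{-1}r^{-2s}\max_{|w|=r}|(Df)(\xi+we)|.$$

Together with the Gaussian decay in (5), this yields
$$|\varphi_\nu(v)|+\|\tilde g_\nu(v)\|\le c\min\big\{\varepsilon\ell^c(1+\|v\|)^c,\ e^{-\|v\|^2/c}\big\}.$$
Fourier inversion, split at $\|v\|=c\sqrt\ell$, gives $|p_\nu|+\|g_\nu\|\le c\varepsilon\ell^c$ everywhere. This sum is also at most $ce^{-\|y\|^2/c}$. Splitting the integral in (16) at $\|y\|=c\sqrt\ell$ gives $\mathcal E_\pi(\hat h_{\pi'})\le c\varepsilon\ell^c$. The rate follows from (8). ∎

### F. Proof of Theorem 3

For two priors $\pi_\pm\in\mathcal P$, put $\varrho^2=\int\min\{p_+,p_-\}\|\hat h_+-\hat h_-\|^2\mathrm dy$. Every estimator satisfies $\mathcal E_{\pi_+}(\hat h)+\mathcal E_{\pi_-}(\hat h)\ge\varrho^2/2$. Integrating this against the minimum of the two densities of the training data gives
$$\mathcal R_T(\mathcal P)\ge\tfrac14\varrho^2\big(1-T\|p_+-p_-\|_1\big).\tag{20}$$

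*Part (c).* Take the point masses at $\frac\beta2\mathrm I\pm\eta X$ for small $\eta>0$. They belong to every $\mathcal P_{k,L}$ and give the same observation covariance $R$. Their CMEs differ by $2\eta XA^{\mathrm H}R^{-1}y\not\equiv0$. Now apply (20).

*A differential operator that the observations cannot detect.* Take $s$ and the basis from Appendix E, and put $q_i(v)=v^{\mathrm H}G_{X_i}v$. The gradient of $q_i$ on $\mathbb R^{2M}$ is $2G_{X_i}v$. Since (13) fails, $s<d$.

Real polynomials are algebraically independent exactly when their gradients are linearly independent at some point. So $q_1,\dots,q_s$ are algebraically independent. For each $i>s$, there is a nonzero real polynomial $P_i$ with $P_i(q_1,\dots,q_s,q_i)\equiv0$. Choose it of least degree.

This polynomial must involve its last variable. Its derivative in that variable is nonzero and has smaller degree, so it does not vanish at $q(v)$ for a.e. $v$. Define
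$$Y_i(v)=\sum_{l\in\{1,\dots,s,i\}}\partial_lP_i(q(v))\,X_l.$$
By the chain rule, $G_{Y_i(v)}v=0$. For a.e. $v$, these $d-s$ matrices are linearly independent and therefore span the kernel of $X\mapsto G_Xv$. Since (13) fails, $Y_i(v)A^{\mathrm H}v\not\equiv0$ for some $i$.

After relabeling, this index is $n_0=s+1\le2M$. Write $P=P_{n_0}$ and $Y=Y_{n_0}$. Setting $v=0$ shows that $P(0)=0$. For $x\in\mathbb R^{n_0}$ near zero, let
$$C_x=\tfrac\beta2\mathrm I+\sum_{l\le n_0}x_lX_l\in\mathcal K.$$
A subscript $x$ will refer to the point mass at $C_x$. Put $\mathcal D=P(-\partial_x)$. We have $\varphi_x(v)=\varphi_0(v)e^{-x^{\mathrm T}q(v)}$ and $\mathcal D(x_le^{-x^{\mathrm T}q})=(x_lP(q)-\partial_lP(q))e^{-x^{\mathrm T}q}$. Therefore,
$$\mathcal D\varphi_x(v)=0,\qquad\mathcal D\tilde g_x(v)=-\mathrm j\,\varphi_x(v)\,Y(v)A^{\mathrm H}v\not\equiv0.\tag{21}$$

*Part (b).* Let $\chi\ge0$ be smooth, nonzero, and compactly supported in the interior of $\Omega=[-\delta,\delta]^{n_0}$. For small $\eta>0$, the functions $(2\delta)^{-n_0}\pm\eta P(\partial_x)\chi$ are positive probability densities on $\Omega$, because $P(0)=0$. Let $\pi_\pm$ be the corresponding laws of $C_x$. Integration by parts and (21) give $\varphi_+=\varphi_-$ and
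$$\tilde g_+(v)-\tilde g_-(v)=-2\mathrm j\eta\,Y(v)A^{\mathrm H}v\int\chi(x)\varphi_x(v)\,\mathrm dx\not\equiv0.$$
So $p_+=p_-$ and $\varrho>0$.

It remains to find Lipschitz decoders. Successive conditional quantile functions map the uniform law on $[0,1]^{n_0}$ to either density. As $\eta\to0$, these maps converge in $C^1$ to the affine map onto $\Omega$, which has Lipschitz constant $2\delta$. Compose them with the standard normal distribution function $\Phi$ in each coordinate. Choosing first $\delta$ and then $\eta$ small gives $\pi_\pm\in\mathcal P_{n_0,L}\subseteq\mathcal P_{2M,L}$. Now apply (20).

*Part (a).* Let $m\ge\deg P$ be a large integer, and put $\delta=\delta_0m^{-n_0}$ with a small constant $\delta_0$. Consider the functional $f\mapsto\mathcal Df(0)$ on real polynomials of degree at most $m$, with the supremum norm on $\Omega$. By Markov's inequality for derivatives of polynomials, its norm is at most $c(m^2/\delta)^{\deg P}\le m^c$. Testing with a fixed monomial of $P$ shows that its norm is at least $1/c$.

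The dual unit ball is the convex hull of the signed point evaluations. By Carathéodory's theorem, there are at most $(m+1)^{n_0}+1$ points $x^{(i)}\in\Omega$ and real weights $w_i$ such that
$$\sum_iw_if(x^{(i)})=\mathcal Df(0)\quad\text{for }\deg f\le m,\qquad 1/c\le\|w\|_1\le m^c.\tag{22}$$
Since $P(0)=0$, the weights sum to zero.

Join the points by a polygon in $\Omega$, whose length is at most $c\delta_0$. Define two curves $x_\pm:[0,1]\to\Omega$. Both traverse the polygon at the same constant speed, for a total time of $1/2$. In addition, $x_\pm$ pauses at $x^{(i)}$ for the time $\max\{\pm w_i,0\}/\|w\|_1$. For each sign, the pauses add up to $1/2$.

For small $\delta_0$, the decoders $z\mapsto C_{x_\pm(\Phi(z))}$ are $L$-Lipschitz and define priors $\pi_\pm\in\mathcal P_{1,L}$. The moving parts cancel, so $\pi_+-\pi_-$ consists of the masses $w_i/\|w\|_1$ at the points $C_{x^{(i)}}$.

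The map $x\mapsto(p_x,g_x)$ extends holomorphically to a fixed complex neighborhood of $0$, with a Gaussian envelope in $y$. Its Taylor polynomial of degree $m$ thus has an $L^1$ remainder of at most $c2^{-m}$ on $\Omega$. By (21), $\mathcal Dp_x=0$, while $\mathcal Dg_x$ at $x=0$ is a fixed nonzero function. Hence (22) gives
$$\|p_+-p_-\|_1\le c2^{-m},\qquad\|g_+-g_-\|_1\ge m^{-c}-c2^{-m}.$$
Using $\|\hat h_\pm(y)\|\le c\|y\|$ and the Cauchy–Schwarz inequality,
$$\varrho\ge\int\min\{p_+,p_-\}\|\hat h_+-\hat h_-\|\,\mathrm dy\ge\|g_+-g_-\|_1-c\int\|y\|\,|p_+-p_-|\,\mathrm dy\ge m^{-c}-c2^{-m/2}.$$
Choosing $m=\lceil2\log_2T\rceil$ in (20) proves (a). ∎
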